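\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=23mm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{subprop}{\begin{enumerate}[label=(\roman*),noitemsep]}{\end{enumerate}}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\mcI}{\mathcal{I}}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\title{Consistency of Greedy Interventional Equivalence Search\\
Is PSPACE-Hard to Decide, Even under a Single Intervention}
\author{Claude}
\date{Autonomous unpublished manuscript}

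\begin{document}
\maketitle

\begin{abstract}
Greedy Interventional Equivalence Search (GIES) learns causal structures by inserting, deleting and turning arrows. On observational data from a faithful Gaussian model with $p$ variables, it finds the true equivalence class in $O(p^2)$ steps in the large sample limit. We show that one intervention at one vertex lets the same algorithm carry out arbitrary polynomial space computations. From an instance of any problem in PSPACE, we construct in polynomial time a faithful Gaussian model on which GIES, started from the empty graph with the BIC score, behaves as follows with probability tending to one. If the answer is yes, it returns the true interventional essential graph. If the answer is no, it returns this graph with \emph{every} arrow reversed. Deciding whether GIES is consistent for a given model is therefore PSPACE-hard. We also give models on which GIES is consistent but needs $2^{\Omega(p)}$ turning steps, and we show that a data-independent neighborhood without false local maxima must, at some graphs, try almost all parent sets of the intervened vertex. The true DAGs in our constructions are complete, and all statements refer to the large sample limit for a fixed model.
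\end{abstract}

\section{Introduction}
\label{sec:intro}

Greedy Equivalence Search (GES) is a local search with a global guarantee: on observational data from a faithful model, it finds the true Markov equivalence class in the large sample limit \citep{Chickering2002}. \citet{HB2012} characterized Markov equivalence under interventions and used this to extend GES to interventional data. Their algorithm, GIES, has a third phase in which arrows are turned. In their simulations, it was about as accurate as an exact maximization of the score, and its runtime grew polynomially. They closed by asking whether it is consistent.

The answer is negative in general \citep{Wang2017}. This leaves three ways in which a guarantee could still be obtained. One could characterize the models on which GIES is consistent. One could bound its number of steps, at least on those models. Or one could enlarge its neighborhoods until the false local maxima disappear.

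We prove a lower bound against each of these. All three hold in the smallest interventional experiment, observational data together with one intervention at a single vertex $z$. The data come from a correctly specified, faithful Gaussian model whose DAG is complete, and the sample size tends to infinity.
\begin{itemize}
\item It is PSPACE-hard to distinguish models on which GIES is consistent from models on which it gets the direction of every identifiable arrow wrong (Theorem~\ref{thm:pspace}). Unless $\mathrm{NP}=\mathrm{PSPACE}$, no necessary and sufficient condition for consistency can be verified in polynomial time from the true parameters, even with the help of a certificate.
\item For all $p\ge13$, there are models with $p$ variables on which GIES is consistent but makes at least $3^{(p-12)/5}$ turning steps (Theorem~\ref{thm:steps}).
\item A system of data-independent neighborhoods that has no false local maxima must, at some graphs, offer a fraction $1-o(1)$ of all $2^{p-1}$ parent sets of $z$, including a move that changes all $p-1$ arrows at $z$ at once (Corollary~\ref{cor:neighborhoods}).
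\end{itemize}
The first two results concern the actual run of GIES from the empty graph. They follow from a simulation theorem: the turning phase can be made to follow steepest ascent on a bipartite quadratic function of binary variables (Theorem~\ref{thm:simulation}).

Section~\ref{sec:model} describes the large sample behavior of GIES under one intervention and ends with an example on three variables. Section~\ref{sec:bounds} contains the lower bounds. The binary functions we need are constructed in Appendix~\ref{sec:ascents}, and the proofs of the statements in the main text are collected in Appendix~\ref{sec:proofs}.

\subsection{Related Work}

The global maximizer of the interventional BIC is consistent \citep{HB2015}, so the failures studied here are failures of the search. The closest earlier result is the counterexample of \citet{Wang2017}. It has seven vertices and two non-empty targets, and it exhibits a wrong graph which, if GIES arrives there, is a local maximum with limiting probability $1/2$. It does not address the recognition of such models, the length of a run, or larger neighborhoods. Other ways of using interventional data have been developed by \citet{Wang2017}, \citet{Yang2018} and \citet{Ejaz2025}; our bounds do not apply to them.

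A single step of GES or GIES can require exponentially many score evaluations \citep{HB2012,CM2015}. We count the steps themselves, of which GES makes at most $p(p-1)$. Structure learning is NP-hard in the large sample limit if faithfulness is not assumed \citep{CHM2004}. In our models, by contrast, the true equivalence class is easy to find.

For local search on binary quadratic functions, exponentially long runs and the PSPACE-hardness of predicting the result are classical \citep{PSY1990,SY1991,MT2010}. We need a bipartite version with a prescribed final state, which we prove in Appendix~\ref{sec:ascents} from known ideas. Driving a symmetric network by an exponential clock is the method of \citet{Orponen1996}. Our clock is a simplification of a construction of \citet{MS2023}. Scheduling a steepest ascent by small gains is a device used by \citet{KvM2024}. The new part is the realization of such a search inside GIES, where neither the local scores nor the starting point can be chosen freely.

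\section{Model}
\label{sec:model}

We use the terminology of \citet{HB2012}. Throughout, the vertex set is $[p]$, the family of targets is $\mcI=\{\emptyset,\{z\}\}$, and $W:=[p]\setminus\{z\}$.

\subsection{GIES: A Short Review}

A \textbf{Gaussian causal model} consists of a DAG $D$ and linear structural equations along $D$ with independent, centered Gaussian errors. It is specified by its edge weights and error variances. The intervention replaces the equation of $X_z$ by $X_z=U$, where $U$ is an independent, non-degenerate Gaussian variable with $\tau^2:=E[U^2]$. We observe $n$ independent samples, of which $n_0$ are observational, and let $n\to\infty$ with $n_0/n\to\omega\in(0,1)$. The fraction $\omega$ and the distribution of $U$ are arbitrary but fixed. In statements about computational complexity, $\omega$ and $\tau^2$ are assumed to be rational.

Let $D^{(z)}$ be $D$ without the arrows into $z$. By \citet[Theorem 10]{HB2012}, two DAGs $D_1$ and $D_2$ are $\mcI$-Markov equivalent if and only if they have the same skeleton, the same v-structures and the same parents of $z$; in this case, $D_1^{(z)}$ and $D_2^{(z)}$ are Markov equivalent. The descendants of $z$ in $D$ are the vertices that are d-connected to $z$ in $D^{(z)}$ given the empty set. Hence they, too, depend only on the equivalence class. A class is represented by its \textbf{$\mcI$-essential graph}, which has an arrow where all members agree and a line where they do not.

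Up to a constant, the BIC score of a DAG $D$ with edge set $E$ is
\[
S(D)=-\frac{n_0}{2}\log\hat\sigma_z^2-\frac n2\sum_{j\in W}\log\hat\sigma_j^2-\frac{|E|}{2}\log n .
\]
Here $\hat\sigma_j^2$ is the mean squared residual in the regression of $X_j$ on its parents, without intercept. It is computed from the observational samples if $j=z$, and from all samples otherwise.

GIES \citep[Algorithm 2]{HB2012} starts at the empty graph and cycles through a \textbf{forward}, a \textbf{backward} and a \textbf{turning phase} until none of them improves the score. The candidates of a step are the other classes that arise by inserting, deleting or turning, respectively, one arrow in some member of the current class. The best candidate is taken if it increases $S$; otherwise the phase ends. We call GIES \textbf{consistent for a model} if it returns the true $\mcI$-essential graph with probability tending to one.

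\subsection{Limit Runs}

Let $\Sigma$ and $\Sigma^{(z)}$ be the matrices of second moments of $X$ without and with the intervention, and let $\bar\Sigma:=\omega\Sigma+(1-\omega)\Sigma^{(z)}$. We write $v(j|C):=\Sigma_{jj}-\Sigma_{jC}\Sigma_{CC}^{-1}\Sigma_{Cj}$, and define $\bar v(j|C)$ from $\bar\Sigma$ in the same way. By the law of large numbers, $2S(D)/n$ converges in probability to
\[
S_\infty(D):=-\omega\log v(z|\pa_D(z))-\sum_{j\in W}\log\bar v(j|\pa_D(j)).
\]
We denote by $\Delta(i\to j|C)$ the increase of $S_\infty$ when $i$ is added to the parent set $C$ of $j$.

\begin{definition}[Regular model, limit run]
A Gaussian causal model with DAG $D$ is \textbf{regular} if no partial correlation computed from $\Sigma$ or from $\bar\Sigma$ vanishes, and its interventional distribution is faithful to $D^{(z)}$. A \textbf{limit run} is a sequence of graphs that GIES can produce with the score $S_\infty$, ties between best candidates being broken arbitrarily.
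\end{definition}

The DAG of a regular model is complete, and the observational distribution is faithful to it. The complete DAGs with $\pa(z)=P$ form one equivalence class. Its essential graph $G_P$ has lines within $P$ and within $W\setminus P$, and arrows from $P$ to $z$, from $z$ to $W\setminus P$, and from $P$ to $W\setminus P$. Reversing all arrows of $G_P$ gives $G_{W\setminus P}$. We define
\[
\Lambda(P):=\log\bar v(z|P)-\omega\log v(z|P),\qquad P\subset W .
\]

For a function on the subsets of a finite set, a \textbf{flip} adds or removes one element, and its \textbf{gain} is the resulting increase of the function. A \textbf{steepest ascent} performs a flip of maximal gain as long as this gain is positive. A set is a \textbf{strict local maximum} if all flips have negative gain.

\begin{proposition}
\label{prop:limit}
For a regular model, the following statements hold.
\begin{subprop}
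\item Every DAG $D'$ satisfies $S_\infty(D')\le\Lambda(\pa_{D'}(z))-\log\det\bar\Sigma$, with equality if and only if $D'$ is complete.
\item Every limit run consists of forward steps leading to a graph $G_{P_0}$, followed by turning steps $G_{P_0},G_{P_1},\ldots$, where $P_0,P_1,\ldots$ is a steepest ascent of $\Lambda$.
\item If all limit runs end at strict local maxima of $\Lambda$, then the run of GIES on the data is a limit run with probability tending to one.
\end{subprop}
\end{proposition}

The next lemma gives us control over the set $P_0$.

\begin{lemma}
\label{lem:forward}
Suppose that a limit run is in its forward phase, at a graph in which all vertices of $W$ are pairwise adjacent and $z$ has the parent set $P$. If $\Lambda(P\cup\{j\})<\Lambda(P)$, then the next step does not insert $j\to z$.
\end{lemma}

\subsection{Weakly Coupled Targets}

Multiplying all variables, including $U$, by a common factor does not change score differences. We therefore choose units in which
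\begin{equation}
\label{eq:units}
(1-\omega)\tau^2=3\omega .
\end{equation}
To return to the original units, one multiplies all error variances by the original value of $(1-\omega)\tau^2/(3\omega)$. This preserves rationality.

\begin{definition}[Template]
\label{def:template}
Let $W=A\cup B$ be a partition into non-empty sets. A \textbf{template} consists of a positive definite matrix $K\in\mathbb R^{W\times W}$ and non-negative vectors $x,y\in\mathbb R^W$ with supports $A$ and $B$, respectively, such that
\begin{equation}
\label{eq:ycond}
(1+|C|)\,y_i\ne\sum_{j\in C}y_j\qquad\text{for all } i\in B,\ C\subset W\setminus\{i\}.
\end{equation}
For small $\eps>0$, its \textbf{model with coupling $\eps$} is
\begin{equation}
\label{eq:model}
X_z=2\eps\,x\tr Y+\zeta,\qquad X_W=Y+\eps\,yX_z ,
\end{equation}
where $Y\sim\mathcal N(0,K)$ and $\zeta\sim\mathcal N(0,1-4\eps^2x\tr Kx)$ are independent.
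\end{definition}

To see that this is a causal model, write $Y$ as a system of linear structural equations in an order in which $A$ precedes $B$, and substitute $Y_j=X_j-\eps y_jX_z$. Since $y_A=0$ and $x_B=0$, we get structural equations for $X$ in the order $(A,z,B)$. Under the intervention, $X_W=Y+\eps yU$.

For $q\in\mathbb R^W$, $C\subset W$ and $i,j\notin C$, we write
\[
|q|_C^2:=q_C\tr K_{CC}^{-1}q_C,\qquad q_{i|C}:=q_i-K_{iC}K_{CC}^{-1}q_C,\qquad K_{ij|C}:=K_{ij}-K_{iC}K_{CC}^{-1}K_{Cj},
\]
and we set
\[
u:=Kx,\qquad \varphi:=u+\tfrac12y,\qquad \psi:=\tfrac12u+y,\qquad Q(P):=|u|_P^2-|y|_P^2 .
\]
Since $|u|_P^2$ is the part of the variance of $x\tr Y$ that is explained by $Y_P$, we have
\begin{equation}
\label{eq:loss}
Q(A)-Q(P)=\Var(x\tr Y\mid Y_P)+|y|_P^2 .
\end{equation}
In particular, $A$ is the unique global maximum of $Q$.

We call a template \textbf{non-degenerate} if, for all $C\subset W$ and $i,j\in W\setminus C$, the numbers $K_{ij|C}$, $\varphi_{i|C}$ and $\psi_{i|C}$ are non-zero, and $y_{i|C}\ne0$ unless $C\cup\{i\}\subset A$. Condition \eqref{eq:ycond} serves only to make the following explicit perturbation work.

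\begin{lemma}
\label{lem:perturb}
Every template becomes non-degenerate if $K$ is replaced by $K+\nu(\Id+\one\one\tr)$ with $\nu>0$ sufficiently small.
\end{lemma}

\begin{proposition}
\label{prop:weak}
Fix a non-degenerate template. For all sufficiently small $\eps>0$, its model is regular and has the true essential graph $G_A$. Every limit run joins all pairs of vertices in $W$ before it inserts an arrow at $z$. Moreover, for $C,P\subset W$ and $j\in W\setminus C$,
\begin{align}
\Delta(j\to z|C)&=4\omega\eps^2\big(|\varphi|^2_{C\cup\{j\}}-|\varphi|^2_C\big)+O(\eps^4),\label{eq:in}\\
\Delta(z\to j|C)&=4\omega\eps^2\big(|\psi|^2_{C\cup\{j\}}-|\psi|^2_C\big)+O(\eps^4),\label{eq:out}\\
\Lambda(P)&=\log(4\omega)+3\omega\eps^2Q(P)+O(\eps^4).\label{eq:lambda}
\end{align}
\end{proposition}

We call the differences in parentheses in \eqref{eq:in} and \eqref{eq:out} the \textbf{reduced gains} of the insertions.

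\subsection{Example: Three Variables}
\label{sec:example}

Let $A=\{a\}$, $B=\{b\}$, $K_{aa}=20$, $K_{ab}=4$, $K_{bb}=1$, $x_a=1$ and $y_b=3/2$. This template is non-degenerate. The true DAG has the arrows $a\to z\to b$ and $a\to b$, and all three are identifiable.

For small $\eps$, a limit run first joins $a$ and $b$. The reduced gains are then $361/16$ for $b\to z$, $20$ for $a\to z$, and at most $49/4$ for an arrow out of $z$. So $b\to z$ is inserted. Next, $z\to a$ has the reduced gain $4$, against $1/4$ for $a\to z$. The forward phase thus ends at $G_{\{b\}}$. Since
\[
Q(\emptyset)=0,\qquad Q(\{b\})=\tfrac{55}{4},\qquad Q(\{a,b\})=\tfrac{35}{4},\qquad Q(\{a\})=20,
\]
this is a strict local maximum. By Proposition~\ref{prop:limit}, GIES reverses all three arrows with probability tending to one.

\section{Lower Bounds}
\label{sec:bounds}

If $y_b$ is lowered to $1$ in the example, then $Q(\{b\})=Q(\{a,b\})$, and the search is on the verge of escaping to the truth through $\{a,b\}$. We now attach further vertices to this borderline case. They perform a computation while $a$ and $b$ are on the wrong sides of $z$, and one of them, the \emph{trigger}, decides whether the escape takes place.

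\subsection{Simulation of Steepest Ascents}
\label{sec:simulation}

\begin{definition}[Program]
A \textbf{program} is a triple $(F,r,J^*)$ of the following form. The function
\[
F(J)=\sum_{i\in J}f_i+\sum_{\{i,j\}\subset J,\ i\neq j}f_{ij}
\]
is defined on the subsets of a finite set $V$, which is partitioned into $V_+$ and $V_-$. Its coefficients are integers, $f_{ij}=0$ if $i$ and $j$ lie in the same part, and $f_i<0$ for $i\in V_-$. Furthermore, $r\in V_-$ and $J^*\subset V\setminus\{r\}$.

The program \textbf{accepts} if every steepest ascent of $F$ from $\emptyset$ reaches a set containing $r$. It \textbf{rejects} if no such ascent reaches a set containing $r$, all of them end at $J^*$, and $J^*$ is a strict local maximum.
\end{definition}

Given a program, let
\[
W:=V\cup\{a,b\},\qquad A:=\{a\}\cup(V\setminus J^*),\qquad B:=\{b\}\cup J^*,\qquad M:=|V|+2 .
\]
For a small $\delta>0$ and distinct $i,j\in V$, we set $\chi_i:=\pm1$ if $i\in V_\pm$, and
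\[
R_{ii}:=1,\qquad R_{ij}:=-\frac{\delta f_{ij}}4,\qquad \alpha_i:=1+\frac{\delta f_i}2,\qquad \kappa_i:=\frac{\alpha_i-MR_{ir}}2 .
\]
Let $Y_b,\xi\sim\mathcal N(0,1)$ and $\eta\sim\mathcal N(0,R)$ be independent. We define $K$ as the covariance matrix of $Y$, where
\begin{equation}
\label{eq:K}
Y_a:=4Y_b+2\xi,\qquad Y_i:=\delta(\chi_iY_b+\kappa_i\xi)+\eta_i\quad(i\in V).
\end{equation}
Finally, let
\begin{equation}
\label{eq:xy}
x_a:=1,\qquad x_r:=\delta M,\qquad y_b:=1+\tfrac12\delta^2(M\kappa_r+1),
\end{equation}
and let all other entries of $x_A$ and $y_B$ equal $\delta^4$.

\begin{lemma}
\label{lem:expansion}
For small $\delta$, Equations \eqref{eq:K} and \eqref{eq:xy} define a template. As $\delta\to0$, it has the following properties for all $P\subset W$ and $J\subset V$.
\begin{subprop}
\item The quantities $|\varphi|_P^2$, $|\psi|_P^2$ and $Q(P)$ have limits that depend only on $P\cap\{a,b\}$:
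\[
\begin{array}{c|cccc}
P\cap\{a,b\}&\emptyset&\{b\}&\{a\}&\{a,b\}\\ \hline
|\varphi|_P^2&0&81/4&20&85/4\\
|\psi|_P^2&0&9&5&10\\
Q(P)&0&15&20&15
\end{array}
\]
\item $Q(\{b\}\cup J)=Q(\{b\})+\delta^3F(J)+O(\delta^4)$.
\item $Q(\{a,b\}\cup J)-Q(\{b\}\cup J)=4\delta^2\big(M\one_{\{r\in J\}}-|J\cap V_-|-1\big)+O(\delta^3)$.
\item Removing a vertex of $V_+$ from $J$ increases $|\psi|^2_{\{a,b\}\cup J}-|\psi|^2_{\{b\}\cup J}$ by $\delta^2/4+O(\delta^3)$.
\item If $a,r\in P$ and $b\notin P$, then $Q(A)-Q(P)=\delta^8\big(|P\triangle A|+O(\delta)\big)$. If $r\notin P$, then $Q(A)-Q(P)\ge\delta^2$ for small $\delta$.
\end{subprop}
\end{lemma}

Points (i), (ii) and (iv) steer the forward phase to $G_{\{b\}}$. By (ii), the turning phase then follows $F$. By (iii), the vertex $a$ becomes a parent of $z$ as soon as $r$ has become one, and not before. After that, (i) and (v) lead the search to the truth. The entries $\delta^4$ are too small to disturb the computation. This is why we may choose the true side of each vertex of $V$ as the opposite of the side on which a rejecting run leaves it.

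\begin{theorem}
\label{thm:simulation}
For every program, there is a regular Gaussian causal model on $|V|+3$ vertices, with true essential graph $G_A$, that has the following properties.
\begin{subprop}
\item If the program accepts, every limit run ends at $G_A$. Its turning phase begins with the graphs $G_{\{b\}\cup J_0},\ldots,G_{\{b\}\cup J_k}$, where $J_0=\emptyset,\ldots,J_k$ is a steepest ascent of $F$ up to the first set that contains $r$.
\item If the program rejects, every limit run ends at $G_{W\setminus A}$.
\end{subprop}
In both cases, the final parent set of $z$ is a strict local maximum of $\Lambda$, and the run of GIES is a limit run with probability tending to one. For rational $\omega$ and $\tau^2$, such a model with rational parameters can be computed from the program in polynomial time.
\end{theorem}

\subsection{Consistency and Number of Steps}

Programs can express every polynomial space computation (Proposition~\ref{prop:programs} in Appendix~\ref{sec:ascents}). This gives our main result.

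\begin{theorem}
\label{thm:pspace}
Let $\omega$ and $\tau^2$ be rational, and let $\mathcal L$ be a language in $\mathrm{PSPACE}$. From any word, one can compute in polynomial time a regular Gaussian causal model with rational parameters and a target $z$ such that, with probability tending to one, GIES returns
\begin{subprop}
\item the true $\mcI$-essential graph if the word is in $\mathcal L$;
\item the true $\mcI$-essential graph with all arrows reversed if it is not.
\end{subprop}
Hence deciding whether GIES is consistent for a given regular model is $\mathrm{PSPACE}$-hard. Under the promise that all limit runs end at the same strict local maximum of $\Lambda$, the problem is $\mathrm{PSPACE}$-complete.
\end{theorem}

Knowing that GIES is consistent for a model does not help to bound its runtime.

\begin{theorem}
\label{thm:steps}
For every $p\ge13$, there is a regular Gaussian causal model on $p$ vertices for which, with probability tending to one, GIES makes at least $3^{(p-12)/5}$ turning steps and returns the true $\mcI$-essential graph.
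\end{theorem}

By Proposition~\ref{prop:limit}, a limit run of a regular model has fewer than $2^{p-1}$ turning steps. The worst case length of such runs is therefore $2^{\Theta(p)}$.

\subsection{Larger Neighborhoods}

A turning step changes the parent set of $z$ by at most one vertex. The following theorem shows that a better graph can be arbitrarily far away.

\begin{theorem}
\label{thm:wide}
Let $A,P\subset W$ be such that neither contains the other. There is a regular Gaussian causal model with true essential graph $G_A$ for which, with probability tending to one, every DAG that scores higher than $G_P$ has $\pa(z)=A$.
\end{theorem}

A \textbf{neighborhood system} assigns to each $\mcI$-essential graph a set of $\mcI$-essential graphs, without reference to the data. We call it \textbf{trap-free} if, for every regular model and with probability tending to one, each graph other than the true one has a neighbor with a higher score. Counting the sets $A$ in Theorem~\ref{thm:wide} yields the following bound.

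\begin{corollary}
\label{cor:neighborhoods}
In a trap-free neighborhood system, the neighbors of $G_P$ have at least
\[
2^{p-1}-2^{|P|}-2^{p-1-|P|}+1
\]
different parent sets of $z$. If $\emptyset\ne P\ne W$, one of them is $W\setminus P$.
\end{corollary}

For $|P|=\lfloor p/2\rfloor$, the bound is $(1-o(1))2^{p-1}$, and there are only $2^{p-1}$ parent sets.

\subsection{Discussion}

The hardness in Theorem~\ref{thm:pspace} is a property of the search alone. In our models, the true graph is the unique maximizer of $S_\infty$, and the parents of $z$ are exactly the variables that are uncorrelated with $X_z$ under the intervention. One can thus read off in polynomial time what GIES should return, although it is PSPACE-hard to tell whether it will.

The examples do not depend on exact cancellations. The proof of Proposition~\ref{prop:limit}(iii) applies to any score that respects the strict inequalities of $S_\infty$, and so to the limit score of every sufficiently close model. The behavior described in Theorems~\ref{thm:pspace} and~\ref{thm:steps} therefore holds on open sets of parameters. Since no backward step is ever made, it is also unaffected by exchanging the backward and the turning phase.

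These are worst case results. The open sets may be very small, the true DAGs are complete, and some score differences are exponentially small in $p$. We do not claim that the limit behavior sets in at polynomial sample sizes, or that it occurs for DAGs of bounded degree. There is hence no conflict with the simulations of \citet{HB2012} on sparse random DAGs. Note also that Theorem~\ref{thm:wide} describes the score, and does not assert that the forward phase leads to $G_P$.

\section{Conclusion}

With a single intervention and a complete true DAG, the turning phase of GIES is a steepest ascent over the parent sets of the target. We showed that faithful Gaussian models make this ascent as powerful as polynomial space computation, and that the forward phase can be made to start it. As a consequence, the consistency of GIES is PSPACE-hard to decide, and consistent runs can be exponentially long. Removing all false local maxima by data-independent moves requires an almost exhaustive search over the parents of the target.

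It remains open whether consistency can be decided efficiently when the true DAG has bounded degree, and whether superpolynomially long runs can be likely at polynomial sample sizes.

\appendix

\section{Steepest Ascents}
\label{sec:ascents}

In this appendix, we identify sets with vectors of bits. We write $\langle s,t\rangle:=2st-s-t$. For bits $s$ and $t$, this is $0$ if they agree and $-1$ otherwise.

\subsection{A Clock}

The following construction is adapted from \citet{MS2023}. Let $T\geq 2$ be even, let $w\ge2$ be an integer, and set $w_k:=6^{k-1}w$. \textbf{Level} $k\in[T]$ consists of five bits $c_{k1},\ldots,c_{k5}$. We call $c_{kj}$ odd or even according to the parity of $j$. Let $\pi_k:=c_{k1}-c_{k3}+c_{k5}$ and $\pi_{T+1}:=1$, and define
\begin{align*}
F_T:=\sum_{k=1}^T\Big[\,&6w_k\langle c_{k1},\pi_{k+1}\rangle+(4w_k+2^{-k})\langle c_{k2},c_{k1}\rangle+4w_k\langle c_{k3},c_{k2}\rangle\\
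&+(2w_k+2^{-k})\langle c_{k4},c_{k3}\rangle+2w_k\langle c_{k5},c_{k4}\rangle\Big].
\end{align*}
We put $c_{kj}$ into $V_+$ if $k+j$ is odd, and into $V_-$ otherwise. Every product in $F_T$ then has one factor in each part, and $c_{T1}\in V_+$. Let $\Gamma_0$ be the empty sequence and
\[
\Gamma_k:=(c_{k1},\Gamma_{k-1},c_{k2},c_{k3},\Gamma_{k-1},c_{k4},c_{k5},\Gamma_{k-1}).
\]
The length of $\Gamma_k$ is $5(3^k-1)/2$.

\begin{lemma}
\label{lem:clock}
Add to $F_T$ any function of $c_{11},c_{13},c_{15}$ and of further, non-clock bits that changes by at most $w$ when one of these three clock bits is flipped. Start with all clock bits equal to $0$ and flip them in the order $\Gamma_T$. Whatever the values of the further bits, the following holds.
\begin{subprop}
\item At the start, all clock bits except $c_{T1}$ have negative gain. At the end, all clock bits equal $1$ and have negative gain.
\item Until the end, the next bit of $\Gamma_T$ has a positive gain, which is larger than that of any other clock bit.
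\item Directly after a flip of $c_{11}$, $c_{13}$ or $c_{15}$, no clock bit has a gain above $1/2$.
\end{subprop}
\end{lemma}

\begin{proof}
The bits of a level are flipped in cyclic order. Hence $\pi_k\in\{0,1\}$ at all times, and $\pi_k$ changes with every flip of an odd bit of level $k$. We call $\pi_{k+1}$ the \emph{leader} of $c_{k1}$, and $c_{k,j-1}$ the leader of $c_{kj}$ for $j\ge2$.

An odd bit of level $k$ occurs in the term with its leader, in the term with its successor if it has one, and in further terms that its flip changes by at most $w_k$ in total. The first weight exceeds the sum of the others by at least $w_k-2^{-k}>1$. So the gain of an odd bit is above $1$ if it differs from its leader, and negative otherwise. An even bit has negative gain if it agrees with its leader. If it differs from its leader and agrees with its successor, its gain is $2^{-k}$. Point (i) follows, since each bit of level $k$ is flipped $3^{T-k}$ times.

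Say that a level \emph{rests} if all its bits agree with their leaders, and that it \emph{waits} if exactly one does not and this bit is even. We prove the following claim by induction on $k$. Suppose that $c_{k1}$ is the only bit of levels $1,\ldots,k$ that differs from its leader, and that each higher level rests or waits. Then repeatedly flipping the clock bit of largest gain produces $\Gamma_k$, each choice is unique and has positive gain, and afterwards levels $1,\ldots,k$ rest.

Indeed, $c_{k1}$ is the only bit with a gain above $1$. After its flip, level $k$ waits, and for $k>1$ the induction hypothesis yields $\Gamma_{k-1}$. Now $k$ is the lowest level that does not rest, so $c_{k2}$ has the largest gain, $2^{-k}$. After its flip, $c_{k3}$ is the only bit with a gain above $1$. Once it is flipped, level $k$ waits again and $\Gamma_{k-1}$ follows. The same argument gives $c_{k4}$, $c_{k5}$ and a third copy of $\Gamma_{k-1}$, during which level $k$ rests. The case $k=T$ is point (ii). Directly after the flip of an odd bit of level $1$, every level rests or waits, which gives (iii).
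\end{proof}

\subsection{Programs for Polynomial Space}

\begin{proposition}
\label{prop:programs}
Let $\mathcal L\in\mathrm{PSPACE}$. From any word, one can compute in polynomial time a program that accepts if the word is in $\mathcal L$ and rejects otherwise.
\end{proposition}

\begin{proof}
\emph{A threshold network.} We first construct a network of $N\ge3$ gates with input sets $\mathrm{In}(j)\subset[N]$, thresholds $\theta_j\in\{1,3\}$ and an initial state $\sigma^0\in\{0,1\}^N$. Its dynamics is
\[
\sigma_j^{t+1}=1\iff\sum_{i\in\mathrm{In}(j)}\sigma_i^t\ge\theta_j .
\]
Take a deterministic one-tape machine that decides $\mathcal L$ in polynomial space. Write its configurations as cyclic words of polynomial length, the symbol under the head carrying the state. Each symbol of the next configuration is determined by three consecutive symbols of the present one.

For each position and symbol, we introduce a \emph{symbol gate} with threshold $1$. For each three consecutive positions and each triple of symbols without a halting state, we introduce a gate with threshold $3$. It reads the three corresponding symbol gates, and it feeds the gate of the resulting symbol at the middle position. Gate $N$ has threshold $1$ and reads itself and all symbol gates that carry the accepting state. In $\sigma^0$, exactly the symbol gates of the initial configuration are on.

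Until the machine halts, the symbol gates encode its $t$-th configuration at time $2t$, and they are all off at odd times. After it halts, the position of the head has no active symbol gate at the next even time, and this vacancy spreads over the whole tape. The network thus reaches a fixed point, necessarily within $2^N$ steps. If the word is in $\mathcal L$, then $\sigma_N^t=1$ for $t\ge2^N$. Otherwise, $\sigma_N^t=0$ for all $t$, and $\sigma^t=0$ for $t\ge2^N$.

\medskip\noindent\emph{The function.} Take the clock with $T:=2N$ and $w:=18N^2$, and abbreviate
\[
e_0:=1-c_{13},\qquad e_1:=c_{11},\qquad e_2:=c_{15}.
\]
Along $\Gamma_T$, the triple $e_0e_1e_2$ changes $3^T$ times and runs through the cycle
\begin{equation}
\label{eq:cycle}
100,\ 110,\ 010,\ 011,\ 001,\ 101,\ 100,\ \ldots
\end{equation}
For each $\ell\in\mathbb Z/3\mathbb Z$, we add a bit $e'_\ell$ and a \emph{layer} of $N$ \emph{cells} $(s^1_{\ell j},s^0_{\ell j})$, $j\in[N]$. A cell is \emph{empty} if both bits are $0$ and \emph{full} if exactly one is $1$. A full cell stores the value $s^1_{\ell j}=1-s^0_{\ell j}$. Let
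\begin{align}
F:=F_T&+12N^2\sum_\ell\langle e'_\ell,e_\ell\rangle
+3N\sum_{\ell,j}\Big[(2e'_\ell-1)s^1_{\ell j}+(2e_\ell-1)s^0_{\ell j}-2s^1_{\ell j}s^0_{\ell j}\Big]\nonumber\\
&+\sum_{\ell,j}s^1_{\ell j}\Big[2\sum_{i\in\mathrm{In}(j)}(1-s^0_{\ell-1,i})-2\theta_j+1\Big].\label{eq:F}
\end{align}
We put the bits $e'_\ell$ and $s^0_{\ell j}$ into $V_+$, and the bits $s^1_{\ell j}$ into $V_-$. As $c_{11},c_{13},c_{15}\in V_-$, every product has one factor in each part.

A flip of $e_\ell$ changes $F-F_T$ by at most $12N^2+6N^2=w$, so Lemma~\ref{lem:clock} applies. The gain of $e'_\ell$ is at least $6N^2$ if $e'_\ell\ne e_\ell$, and negative otherwise. A flip of a cell bit changes the second line of \eqref{eq:F} by at most $2N$. For a bit of an empty or full cell, the first line contributes $3N$, $-3N$ or $-9N$. Its gain is therefore either negative or in $[N,5N]$, and the first line decides which.

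\medskip\noindent\emph{The ascent.} Call a state \emph{settled} if, for each $\ell$, we have $e'_\ell=e_\ell$, and all cells of layer $\ell$ are full if $e_\ell=1$ and empty if $e_\ell=0$. In a settled state, all non-clock bits have negative gain, so a steepest ascent flips the next bit of $\Gamma_T$. We start in the settled state in which all clock bits are $0$ and layer $0$ stores $\sigma^0$.

Suppose that a clock flip has just changed $e_\ell$. By Lemma~\ref{lem:clock}(iii), the clock does not move as long as another bit has a gain of at least $1$. Since $6N^2>5N$, the next flip is that of $e'_\ell$. From then on, the only non-clock bits with positive gain lie in layer $\ell$. If $e_\ell=0$, they are the bits equal to $1$, and the layer is emptied. If $e_\ell=1$, they are the bits of the empty cells. In this case, by \eqref{eq:cycle}, layer $\ell+1$ is empty and layer $\ell-1$ stores some vector $\sigma$. In an empty cell $j$, the bit $s^0_{\ell j}$ thus has the gain $3N$, and $s^1_{\ell j}$ has the gain
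\[
3N+2\sum_{i\in\mathrm{In}(j)}\sigma_i-2\theta_j+1 .
\]
The latter is larger if the threshold is reached, and smaller otherwise. Cells of one layer do not interact. So in whichever order they are filled, layer $\ell$ ends up storing the successor of $\sigma$. In both cases, the state is settled again.

The $t$-th time that some $e_\ell$ changes to $1$, the vector $\sigma^t$ is therefore written into layer $t\bmod3$. This happens for $t=1,\ldots,t^*$, where $t^*=(3^T+1)/2\equiv2\pmod3$ and $t^*-2\ge2^N$. Let $r:=s^1_{0N}$, which is $0$ at the start. If the word is in $\mathcal L$, then $r$ is set to $1$ at the latest when $\sigma^{t^*-2}$ is written. Otherwise, $r$ is never set, and the ascent ends in the settled state in which all clock bits are $1$ and layers $1$ and $2$ store the zero vector. This state can be written down in advance, and it is a strict local maximum by Lemma~\ref{lem:clock}(i). Let $J^*$ be the set of bits in which it differs from the initial state.

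Finally, replace each bit that is initially $1$ by its complement, drop the constant term, and multiply by $2^T$. Initially, every bit other than $c_{T1}\in V_+$ has negative gain, so the result is a program. Its coefficients have $O(N)$ binary digits.
\end{proof}

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs for Section \ref{sec:model}}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
(i) We have
\[
S_\infty(D')=\Lambda(\pa_{D'}(z))-\sum_{j\in[p]}\log\bar v(j|\pa_{D'}(j)).
\]
For a complete DAG, the sum equals $\log\det\bar\Sigma$. Any other DAG can be completed along a topological ordering, and by regularity this strictly decreases the sum.

(ii) By regularity, each insertion strictly increases $S_\infty$ and each deletion strictly decreases it. So the forward phase ends at a complete graph, and no arrow is ever deleted. Turning an arrow of a complete DAG preserves acyclicity if and only if its endpoints are consecutive in the topological ordering. It changes the class if and only if one endpoint is $z$. The orderings within $P$ and within $W\setminus P$ are free, so the turning candidates of $G_P$ are exactly the graphs $G_{P\triangle\{j\}}$, $j\in W$. The claim now follows from (i).

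(iii) There are finitely many DAGs. With probability tending to one, $S_\infty(D_1)<S_\infty(D_2)$ therefore implies $S(D_1)<S(D_2)$ for all $D_1,D_2$. On this event, suppose that GIES has followed a limit run so far. If some candidate strictly improves $S_\infty$, then GIES makes a step, and the candidate it selects maximizes $S_\infty$. Otherwise, all candidates are strictly worse for $S_\infty$, by regularity in the backward phase and by assumption in the turning phase. Then GIES ends the phase as well.
\end{proof}

For $C\subset W$ and $j\in W\setminus C$, the symmetry of partial correlations gives
\begin{equation}
\label{eq:gains}
\Delta(j\to z|C)=\omega\log\frac{v(z|C)}{v(z|C\cup\{j\})},\qquad
\Delta(z\to j|C)=\log\frac{\bar v(z|C)}{\bar v(z|C\cup\{j\})}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:forward}]
Suppose that $j\to z$ can be inserted into a representative $D$. Then $j$ is not adjacent to $z$ and lies in the set $H\subset W$ of non-descendants of $z$. This set contains $P$, it induces a complete subgraph, and no arrow enters it from outside. Reorient $D[H]$ along an ordering that starts with $P$ and continues with $j$. The resulting digraph $D'$ is acyclic. In neither DAG is a vertex of $H$ the center of a v-structure, and the arrows into the other vertices are unchanged. Hence $D'$ is $\mcI$-Markov equivalent to $D$.

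In $D'$, the vertex $j$ has the parent set $P$ and is not an ancestor of $z$, so $z\to j$ can be inserted. By \eqref{eq:gains},
\[
\Delta(z\to j|P)-\Delta(j\to z|P)=\Lambda(P)-\Lambda(P\cup\{j\})>0 .
\]
Thus inserting $j\to z$ does not give a best candidate.
\end{proof}

We will use two standard identities. For $i\notin C$ and $J\cap C=\emptyset$,
\begin{align}
u_{i|C}&=\sum_{j\in W\setminus C}K_{ij|C}\,x_j=\Cov(Y_i,x\tr Y\mid Y_C),\label{eq:ures}\\
|q|^2_{C\cup J}&=|q|_C^2+q_{J|C}\tr\,(K_{JJ|C})^{-1}q_{J|C}.\label{eq:schur}
\end{align}

\begin{proof}[Proof of Lemma \ref{lem:perturb}]
All quantities in question are rational functions of $\nu$. It suffices to show that none is identically zero, and for this we let $\nu\to\infty$. Under the covariance matrix $\Id+\one\one\tr$, all coefficients in the regression of a coordinate $i\notin C$ on $C$ equal $1/(1+|C|)$. Hence
\[
\frac{K_{ij|C}}\nu\to\one_{\{i=j\}}+\frac1{1+|C|},\qquad
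y_{i|C}\to y_i-\frac{\sum_{j\in C}y_j}{1+|C|},\qquad
\frac{u_{i|C}}\nu\to x_i+\frac{\sum_{j\notin C}x_j}{1+|C|}.
\]
The first limit is positive. The second is non-zero for $i\in B$ by \eqref{eq:ycond}, and it is negative if $i\in A$ and $C\not\subset A$. If $A\not\subset C$, the third limit is positive, so $\varphi_{i|C}$ and $\psi_{i|C}$ tend to infinity. If $A\subset C$, then $i\in B$ and $u_{i|C}=0$ by \eqref{eq:ures}, so $2\varphi_{i|C}=\psi_{i|C}=y_{i|C}$ has a non-zero limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weak}]
From \eqref{eq:model}, we get $\Sigma_{zz}=1$, $\Sigma_{Wz}=2\eps\varphi$, $\Sigma^{(z)}_{zz}=\tau^2$ and $\Sigma^{(z)}_{Wz}=\eps\tau^2y$. With \eqref{eq:units}, this gives
\[
\bar\Sigma_{zz}=4\omega,\qquad\bar\Sigma_{Wz}=4\omega\eps\psi .
\]
The $W\times W$ blocks of all three matrices are $K+O(\eps^2)$. Therefore
\[
v(z|C)=1-4\eps^2|\varphi|_C^2+O(\eps^4),\qquad
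\bar v(z|C)=4\omega\big(1-4\omega\eps^2|\psi|_C^2\big)+O(\eps^4).
\]
Equations \eqref{eq:in} to \eqref{eq:lambda} follow from \eqref{eq:gains} and from $|\varphi|_P^2-|\psi|_P^2=\frac34Q(P)$.

Consider $\Sigma$, $\bar\Sigma$ and the interventional covariance matrix. In each of them, the partial covariance of $i,j\in W$ given $C$ or $C\cup\{z\}$ tends to $K_{ij|C}\ne0$. Up to $O(\eps^3)$, the partial covariance of $i$ and $z$ given $C$ is
\[
2\eps\varphi_{i|C},\qquad 4\omega\eps\psi_{i|C}\qquad\text{and}\qquad\eps\Var(U)\,y_{i|C},
\]
respectively. For small $\eps$, a partial covariance can thus vanish only in the last case and for $C\cup\{i\}\subset A$. Then $C$ d-separates $i$ and $z$ in $D^{(z)}$. So the model is regular, and its DAG is complete with $\pa(z)=A$.

As long as $z$ is isolated, the gain of every insertion within $W$ has a positive limit as $\eps\to0$, whereas the gain of an insertion at $z$ is $O(\eps^2)$. An insertion within $W$ is available until all pairs in $W$ are adjacent.
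\end{proof}

\subsection{Proofs for Section \ref{sec:bounds}}

\begin{proof}[Proof of Lemma \ref{lem:expansion}]
As $\delta\to0$, the matrix $K$ tends to the direct sum of $\left(\begin{smallmatrix}20&4\\4&1\end{smallmatrix}\right)$ on $(a,b)$ and the identity on $V$, with an error of $O(\delta)$. So $K$ is positive definite for small $\delta$. In \eqref{eq:ycond}, the left side is smaller than the right side if $b\in C$, and larger otherwise. Hence we have a template.

(i) The vectors $u$, $y$, $\varphi$ and $\psi$ tend to zero on $V$. On $(a,b)$, they tend to $(20,4)$, $(0,1)$, $(20,9/2)$ and $(10,3)$, respectively. This gives the table.

(ii) Given $Y_b$, the random part of $Y_i$ is $\delta\kappa_i\xi+\eta_i$. That of $x\tr Y$ is
\begin{equation}
\label{eq:signal}
(2+\delta^2M\kappa_r)\,\xi+\delta M\eta_r ,
\end{equation}
up to terms with coefficients $O(\delta^4)$. By \eqref{eq:ures} and the definition of $\kappa_i$, we get for $i\in V$
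\begin{equation}
\label{eq:resb}
u_{i|b}=\delta(2\kappa_i+MR_{ir})+O(\delta^3)=\delta\alpha_i+O(\delta^3),\qquad y_{i|b}=-\delta\chi_i+O(\delta^3).
\end{equation}
Furthermore, $K_{JJ|b}=R_{JJ}+O(\delta^2)$. Its inverse has the diagonal entries $1+O(\delta^2)$ and the off-diagonal entries $\delta f_{ij}/4+O(\delta^2)$. By \eqref{eq:schur},
\[
Q(\{b\}\cup J)-Q(\{b\})=\delta^2\sum_{i\in J}(\alpha_i^2-1)+\frac{\delta^3}4\sum_{i\in J}\sum_{j\in J\setminus\{i\}}f_{ij}(1-\chi_i\chi_j)+O(\delta^4).
\]
Here $\alpha_i^2-1=\delta f_i+O(\delta^2)$, each pair occurs twice in the double sum, and $\chi_i\chi_j=-1$ whenever $f_{ij}\ne0$. The right side is thus $\delta^3F(J)+O(\delta^4)$.

(iii) We have $K_{aa|b}=4$ and $y_{a|b}=-4y_b=-4-2\delta^2(M\kappa_r+1)$. By \eqref{eq:signal}, $u_{a|b}=4+2\delta^2M\kappa_r+O(\delta^4)$. Hence
\begin{equation}
\label{eq:barrier}
Q(\{a,b\})-Q(\{b\})=\tfrac14\big(u_{a|b}^2-y_{a|b}^2\big)=-4\delta^2+O(\delta^4).
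\end{equation}
Given $Y_a$ and $Y_b$, the random part of $Y_i$ is $\eta_i$. Since $\xi=Y_a/2-2Y_b$, the coefficient of $Y_b$ in the regression of $Y_i$ on $(Y_a,Y_b)$ is $\delta(\chi_i-2\kappa_i)$. So $K_{JJ|ab}=\Id+O(\delta)$ and
\begin{equation}
\label{eq:resab}
u_{i|ab}=\delta M\one_{\{i=r\}}+O(\delta^2),\qquad
y_{i|ab}=\delta\big(1-\chi_i-M\one_{\{i=r\}}\big)+O(\delta^2).
\end{equation}
Up to $O(\delta^3)$, the difference $u_{i|ab}^2-y_{i|ab}^2$ is $0$ for $i\in V_+$, it is $-4\delta^2$ for $i\in V_-\setminus\{r\}$, and it is $(4M-4)\delta^2$ for $i=r$. By \eqref{eq:schur},
\[
Q(\{a,b\}\cup J)-Q(\{a,b\})=4\delta^2\big(M\one_{\{r\in J\}}-|J\cap V_-|\big)+O(\delta^3).
\]
Together with \eqref{eq:barrier} and (ii), this proves the claim.

(iv) By \eqref{eq:schur},
\[
|\psi|^2_{\{a,b\}\cup J}-|\psi|^2_{\{b\}\cup J}=|\psi|^2_{\{a,b\}}-|\psi|^2_{\{b\}}+\sum_{i\in J}\big(\psi_{i|ab}^2-\psi_{i|b}^2\big)+O(\delta^3).
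\]
For $i\in V_+$, Equations \eqref{eq:resb} and \eqref{eq:resab} give $\psi_{i|b}=-\delta/2+O(\delta^2)$ and $\psi_{i|ab}=O(\delta^2)$.

(v) We use \eqref{eq:loss}. If $a,r\in P$ and $b\notin P$, then $A\setminus P$ and $B\cap P$ are subsets of $V$ on which $x$ and $y$, respectively, equal $\delta^4$. The two terms in \eqref{eq:loss} are then $\delta^8(|A\setminus P|+O(\delta))$ and $\delta^8(|B\cap P|+O(\delta))$. If $r\notin P$, the first term is at least $x_r^2\Var(Y_r\mid Y_{W\setminus\{r\}})=\delta^2M^2(1+O(\delta))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:simulation}]
We use the template of Section~\ref{sec:simulation}. Each comparison below is a strict inequality between two reduced gains or between two values of $Q$, which holds for all small $\delta$ by Lemma~\ref{lem:expansion}. There are finitely many of them. We first fix $\delta$ such that all hold. We then apply Lemma~\ref{lem:perturb} with $\nu$ so small that they persist. Finally, we choose $\eps$ so small that Proposition~\ref{prop:weak} applies and the inequalities carry over to $\Delta$ and $\Lambda$. Consider any limit run.

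\medskip\noindent\emph{Forward phase.} The run first joins all pairs in $W$. By Lemma~\ref{lem:expansion}(i), the reduced gains of the next step are close to $81/4$ for $b\to z$ and to $20$ for $a\to z$. For all other insertions, they are close to a value of at most $9$. So $b\to z$ is inserted.

The resulting class has no v-structures, and every ordering of $W$ occurs in one of its representatives. Insertions between $z$ and $V$ have reduced gains close to $0$. The arrow $z\to a$ can be inserted exactly when $b$ precedes $a$, that is, when the parent set of $a$ is $\{b\}\cup J$ for some $J\subset V$. Its reduced gain is close to $1$. The arrow $a\to z$ is excluded by Lemma~\ref{lem:forward}, since $Q(\{a,b\})<Q(\{b\})$ by Lemma~\ref{lem:expansion}(iii). Thus $z\to a$ is inserted, and by Lemma~\ref{lem:expansion}(iv) the selected set $J$ is disjoint from $V_+$.

Now $a$ and all vertices of $V_+$ are descendants of $z$. They remain so during the forward phase, because this property depends only on the class and is preserved by insertions. None of them can become a parent of $z$. For $j\in V_-$, we have $f_j<0$, hence $Q(\{b,j\})<Q(\{b\})$ by Lemma~\ref{lem:expansion}(ii). By Lemma~\ref{lem:forward} and induction, $z$ never gets a second parent. The forward phase ends at $G_{\{b\}}$.

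\medskip\noindent\emph{Turning phase before the trigger.} Let the parent set of $z$ be $\{b\}\cup J$ with $J\subset V\setminus\{r\}$. Removing $b$ and adding $a$ both decrease $Q$, by Lemma~\ref{lem:expansion}(i) and (iii). By point (ii), every strict inequality between values of $F$ holds for the corresponding values of $Q$. So if $F$ has a flip of positive gain at $J$, the run makes a flip of maximal gain for $F$. If $J$ is a strict local maximum of $F$, the run ends at a strict local maximum of $\Lambda$. For a rejecting program, it therefore ends at $\{b\}\cup J^*=W\setminus A$. For an accepting program, it follows a steepest ascent of $F$ until $r$ is added.

\medskip\noindent\emph{Turning phase after the trigger.} Since $M=|V|+2$, adding $a$ now increases $Q$ by at least $4\delta^2+O(\delta^3)$. Flips in $V$ change $Q$ by $O(\delta^3)$, and removing $b$ decreases it. So $a$ is added. Next, removing $b$ has a gain close to $5$ and all other gains are close to $0$, so $b$ is removed.

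From here on, flips of $a$, $b$ or $r$ decrease $Q$ by Lemma~\ref{lem:expansion}(i) and (v). By (v), any other flip increases $Q$ if it reduces $|P\triangle A|$, where $P$ is the current parent set, and decreases $Q$ otherwise. The run thus ends at the strict local maximum $A$. In both cases, Proposition~\ref{prop:limit}(iii) applies.

\medskip\noindent\emph{Size of the parameters.} A non-zero polynomial with integer coefficients of absolute value at most $2^L$ has no root in $(0,2^{-L-1}]$, because its lowest non-zero term dominates there. We apply this three times.

The entries of $K$, $x$ and $y$ are polynomials of bounded degree in $\delta$, whose coefficients have length polynomial in the size of the program. Each requirement on $\delta$ is a strict inequality between sums of at most $p$ entries, or between sums of a bounded number of ratios of determinants of order at most $p$. After clearing denominators, it prescribes the sign of an integer polynomial in $\delta$. Expanding the determinants bounds the coefficients of all these polynomials by $2^L$, where $L$ is a fixed polynomial in the size of the program. The requirements hold for all small $\delta$, so they hold for $\delta=2^{-L-1}$. There is no need to list them.

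With this $\delta$ substituted, the same argument applies to $\nu$, the conditions of non-degeneracy being included. It then applies to $\eps$. Indeed, the entries of $\Sigma$ and $\bar\Sigma$ are polynomials in $\eps$. If $m$ is the denominator of $\omega$, then $\exp(-mS_\infty(D))$ is a product of at most $mp$ ratios of their minors. So we can choose $\eps$ of polynomial length such that $\Var(\zeta)>0$, and such that all minors and all comparisons of $S_\infty$ between two DAGs have the signs they have for arbitrarily small couplings.

Faithfulness of the interventional distribution is ensured in the same way. Up to a rescaling of $X_z$, its covariance matrix depends only on $\eps^2\Var(U)\le\eps^2\tau^2$, and we apply the root bound to this quantity. The weights and error variances are finally obtained from $\Sigma$ by rational linear algebra.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pspace}]
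Points (i) and (ii) follow from Proposition~\ref{prop:programs} and Theorem~\ref{thm:simulation}. They imply hardness, since $G_A\ne G_{W\setminus A}$. The constructed models satisfy the promise.

For any regular model that satisfies the promise, Proposition~\ref{prop:limit}(iii) shows that GIES is consistent if and only if one arbitrary limit run ends at the true graph. Such a run can be followed in polynomial space. We store one representative of the current class, enumerate pairs of DAGs to find the candidates, and compare the rational numbers $\exp(-mS_\infty(D))$ exactly, $m$ being the denominator of $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:steps}]
Let $T:=2\lfloor(p-3)/10\rfloor$, so that $T\geq 2$ and $T\ge(p-12)/5$. Take the function $2^TF_T$ with $w=2$, drop its constant term, and add $p-3-5T$ bits with linear coefficient $-1$ and no interactions. With $r:=c_{T4}\in V_-$ and $J^*:=\emptyset$, this is a program by Lemma~\ref{lem:clock}(i). By Lemma~\ref{lem:clock}(ii), its only steepest ascent from $\emptyset$ is $\Gamma_T$. So it accepts, and $r$ is first flipped in step
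\[
4+5(3^{T-1}-1)\ge3^T .
\]
The claim follows from Theorem~\ref{thm:simulation}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wide}]
The sets $A_0:=A\setminus P$ and $B_0:=P\setminus A$ are non-empty. Let $W_0:=A_0\cup B_0$, and let $g,h\in\mathbb R^{W_0}$ be the orthogonal unit vectors proportional to $\one$ and to $\one_{A_0}/|A_0|-\one_{B_0}/|B_0|$. For $\lambda>1$, set
\[
K_0:=\Id+\lambda gg\tr-(1-1/\lambda)hh\tr .
\]
Its eigenvalues are $1+\lambda$ on $g$, $1/\lambda$ on $h$, and $1$ otherwise. In particular, $K_0\succeq\Id-hh\tr$ and $K_0^{-1}\succeq\Id-gg\tr$. Let $K$ be the direct sum of $K_0$ and the identity on $W\setminus W_0$, and let $x:=\one_A$ and $y:=\one_{W\setminus A}$. This is a template.

By \eqref{eq:loss}, we have $Q(A)-Q(C)=L(C\cap W_0)+|(C\triangle A)\setminus W_0|$, where, for $C_0\subset W_0$,
\[
L(C_0)=\min\{\tilde x\tr K_0\tilde x:\tilde x=x\text{ on }W_0\setminus C_0\}+\min\{\tilde y\tr K_0^{-1}\tilde y:\tilde y=y\text{ on }C_0\}.
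\]
For $C_0=B_0$, we may take for $\tilde x$ a multiple of $h$ and for $\tilde y$ a multiple of $g$, both independent of $\lambda$. Hence $Q(A)-Q(P)=L(B_0)\to0$ as $\lambda\to\infty$.

If $C_0\notin\{A_0,B_0\}$, then $C_0$ or $W_0\setminus C_0$ meets both $A_0$ and $B_0$. In the first case, $\tilde y$ has an entry $0$ and an entry $1$. Its squared distance from the line spanned by $g$, and hence the second minimum, is then at least $1/2$. In the second case, $\tilde x$ has an entry $1$ in $A_0$ and an entry $0$ in $B_0$. Its squared distance from the line spanned by $h$, and hence the first minimum, is then at least
\[
\min_{t\in\mathbb R}\Big[\big(1-t/|A_0|\big)^2+\big(t/|B_0|\big)^2\Big]>0 .
\]
So for all $C\notin\{A,P\}$, the difference $Q(A)-Q(C)$ is bounded away from zero uniformly in $\lambda$. We fix $\lambda$ such that $Q(C)<Q(P)$ for these sets.

By Lemma~\ref{lem:perturb} and Proposition~\ref{prop:weak}, there is a regular model with true graph $G_A$ and $\Lambda(C)<\Lambda(P)$ for all $C\notin\{A,P\}$. By Proposition~\ref{prop:limit}(i), every DAG with $\pa(z)\ne A$ either represents $G_P$ or has a strictly smaller limit score. The claim follows from the convergence of $2S/n$ to $S_\infty$.
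\end{proof}

\begin{thebibliography}{99}

\bibitem[Chickering(2002)]{Chickering2002}
D.~M. Chickering. Optimal structure identification with greedy search. \emph{Journal of Machine Learning Research}, 3:507--554, 2002.

\bibitem[Chickering and Meek(2015)]{CM2015}
D.~M. Chickering and C.~Meek. Selective greedy equivalence search: Finding optimal Bayesian networks using a polynomial number of score evaluations. In \emph{Uncertainty in Artificial Intelligence}, 2015. arXiv:1506.02113.

\bibitem[Chickering et~al.(2004)]{CHM2004}
D.~M. Chickering, D.~Heckerman, and C.~Meek. Large-sample learning of Bayesian networks is NP-hard. \emph{Journal of Machine Learning Research}, 5:1287--1330, 2004.

\bibitem[Ejaz and Bareinboim(2025)]{Ejaz2025}
A.~Ejaz and E.~Bareinboim. Less greedy equivalence search. In \emph{Advances in Neural Information Processing Systems}, 2025. arXiv:2506.22331.

\bibitem[Hauser and B\"uhlmann(2012)]{HB2012}
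A.~Hauser and P.~B\"uhlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. \emph{Journal of Machine Learning Research}, 13:2409--2464, 2012. arXiv:1104.2808.

\bibitem[Hauser and B\"uhlmann(2015)]{HB2015}
A.~Hauser and P.~B\"uhlmann. Jointly interventional and observational data: estimation of interventional Markov equivalence classes of directed acyclic graphs. \emph{Journal of the Royal Statistical Society, Series B}, 77:291--318, 2015.

\bibitem[Kaznatcheev and van Marle(2024)]{KvM2024}
A.~Kaznatcheev and M.~van Marle. Exponential steepest ascent from valued constraint graphs of pathwidth four. arXiv:2405.12906, 2024.

\bibitem[Michel and Scott(2023)]{MS2023}
L.~Michel and A.~Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594, 2023.

\bibitem[Monien and Tscheuschner(2010)]{MT2010}
B.~Monien and T.~Tscheuschner. On the power of nodes of degree four in the local max-cut problem. In \emph{International Conference on Algorithms and Complexity}, 2010.

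\bibitem[Orponen(1996)]{Orponen1996}
P.~Orponen. The computational power of discrete Hopfield nets with hidden units. \emph{Neural Computation}, 8:403--415, 1996.

\bibitem[Papadimitriou et~al.(1990)]{PSY1990}
C.~H. Papadimitriou, A.~A. Sch\"affer, and M.~Yannakakis. On the complexity of local search. In \emph{ACM Symposium on Theory of Computing}, 1990.

\bibitem[Sch\"affer and Yannakakis(1991)]{SY1991}
A.~A. Sch\"affer and M.~Yannakakis. Simple local search problems that are hard to solve. \emph{SIAM Journal on Computing}, 20:56--87, 1991.

\bibitem[Wang et~al.(2017)]{Wang2017}
Y.~Wang, L.~Solus, K.~D. Yang, and C.~Uhler. Permutation-based causal inference algorithms with interventions. In \emph{Advances in Neural Information Processing Systems}, 2017. arXiv:1705.10220.

\bibitem[Yang et~al.(2018)]{Yang2018}
K.~D. Yang, A.~Katcoff, and C.~Uhler. Characterizing and learning equivalence classes of causal DAGs under interventions. In \emph{International Conference on Machine Learning}, 2018. arXiv:1802.06310.

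\end{thebibliography}

\end{document}
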